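# A Balls-and-Bins Proof of the Hardness of Weakly Modular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly modular functions, whose submodularity and supermodularity ratios are both bounded from below, arise in sparse optimization. Sakaue proved that, under a cardinality constraint, polynomially many value queries cannot beat the approximation factor $1-e^{-1}$, even if the two ratios are $1$ and $1/2-o(1)$. We give a short, self-contained proof of this theorem. We view the hard function as the expected number of occupied bins in a balls-and-bins experiment, and one counting argument then bounds both ratios. The proof also removes the $o(1)$ term and covers randomized algorithms.

## 1 Introduction

This paper concerns the problem

$$\underset{S\subseteq[d]}{\text{maximize}}\ \ F(S)\quad\text{subject to}\quad |S|\le k, \tag{1}$$

where $F$ is a monotone set function on $[d]:=\{1,\dots,d\}$ given by a value oracle. The submodularity ratio $\gamma$ [3] and the supermodularity ratio $\tilde\gamma$ [2] compare the joint gain of several elements with the sum of their separate gains. If both are bounded from below, $F$ is called weakly modular. Such functions come from $\ell_0$-constrained minimization under restricted strong convexity and smoothness [2, 4, 12].

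The greedy algorithm achieves the factor $1-e^{-\gamma}$ [3], and it does better if the curvature of $F$ is bounded away from one [1]. One might hope for a similar benefit from a lower bound on $\tilde\gamma$. The main theorem of Sakaue [12, Theorem 1] rules this out for $\gamma=1$ and $\tilde\gamma\ge 1/2-o(1)$.

The proof in [12] glues a function together from three pieces and requires five properties of it. The supermodularity ratio is bounded through an inequality in three variables and an analysis of six cases. For four of the properties, for the submodularity ratio, and for the query bound, the proof relies on arguments of Nemhauser & Wolsey [11]. Is there a direct proof, and can it explain the constant $1/2$?

### 1.1 Our Contribution

We prove the theorem with one lemma and a union bound. The complete argument is in Sections A and B of the appendix and uses no outside result.

**One argument for both ratios.** We represent the elements of a set by balls placed in $k$ bins. When at most $k$ elements are added, the sum of their gains counts the new balls that land in previously empty bins. Their joint gain counts only the first ball in each such bin. On average, a first ball is followed into its bin by fewer than $k\cdot(1/k)=1$ others. The two counts therefore differ by a factor between $1$ and $2$ in expectation.

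**A slightly stronger statement.** We obtain $\tilde\gamma\ge1/2$ with no error term, and we allow randomized algorithms. A small modification, which the main theorem does not need, makes the hard functions submodular on the whole domain.

### 1.2 Related Work

The plan of hiding a $k$-set that affects a query only when their overlap exceeds a threshold is due to Nemhauser & Wolsey [11]. Sakaue [12] adapted their function to the weakly modular setting. Our function is a variant of these, and we follow [12] in assigning the maximum value to all large sets. Harshaw et al. [7] also used a threshold and a product of geometric and linear factors to show that $1-e^{-\gamma}$ is optimal for weakly submodular functions. Other proofs of the $1-e^{-1}$ bound were given by Vondrák [13] and Li et al. [8]. The results of [7, 8, 11, 13] do not address the supermodularity ratio.

The contrast between random sets and disjoint sets underlies Feige's hardness result for Max $k$-cover [5], and Feldman et al. [6] used expected coverage by random sets to design hard functions. Our comparison with a fixed reference oracle is the standard one (see, e.g., [9, 13]). What we add is the counting proof of the ratio bounds.

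The closest precedent for that proof is an observation in the later version of [12]: a coverage function has supermodularity ratio at least $1/c$ if no point is covered more than $c$ times. Neagu et al. [10, Proposition 1] used the case $c=2$ to give a bad instance for the greedy algorithm, and they refer to [12] for hardness against all algorithms. In our experiment a bin can receive as many as $k$ new balls, so this worst-case bound does not suffice. We bound the average multiplicity instead.

## 2 Preliminaries

**Set functions.** We write $F(S\mid L):=F(L\cup S)-F(L)$ and identify $j$ with $\{j\}$. A function is normalized if $F(\emptyset)=0$ and monotone if all gains are non-negative. It is submodular if $F(j\mid S)\ge F(j\mid T)$ whenever $S\subseteq T$ and $j\notin T$.

**Submodularity and supermodularity ratios.** As in [12], $\gamma_{k,k}$ and $\tilde\gamma_{k,k}$ are the largest numbers in $[0,1]$ such that

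$$\gamma_{k,k}\,F(S\mid L)\le\sum_{j\in S}F(j\mid L)\qquad\text{and}\qquad \tilde\gamma_{k,k}\sum_{j\in S}F(j\mid L)\le F(S\mid L)$$

for all disjoint $L,S\subseteq[d]$ of size at most $k$. Let $\mathcal C$ be the class of instances of (1) in which $F$ is normalized and monotone, $\gamma_{k,k}=1$, and $\tilde\gamma_{k,k}\ge1/2$.

**Algorithms.** An algorithm receives $d$ and $k$, adaptively queries $F$ on sets of any size, and returns a set $T$ with $|T|\le k$. It may be randomized. It achieves the factor $\alpha$ on $\mathcal C$ if $\mathbb E[F(T)]\ge\alpha\max_{|S|\le k}F(S)$ on every instance in $\mathcal C$.

## 3 Hardness Result

We first describe the hard functions and then state the theorem. Throughout, $q:=1-1/k$.

### 3.1 Balls and Bins

Fix integers $1\le r\le k\le d$ and a hidden set $M\subseteq[d]$ of size $k$. For $S\subseteq[d]$, let

$$a(S):=\max\{|S\cap M|-r,\ 0\}.$$

The *experiment for $S$* places $|S|$ balls in bins $1,\dots,k$:

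- $a(S)$ *aimed* balls go to bins $1,\dots,a(S)$, one to each.
- The other $|S|-a(S)$ balls are *random*. Each goes to a uniformly random bin, independently of the others.

We define

$$F_M(S):=\begin{cases}\text{the expected number of non-empty bins}&\text{if }|S|\le2k,\\ k&\text{otherwise.}\end{cases}$$

**Lemma 1.** *The function $F=F_M$ is normalized and monotone. For all disjoint $L,S\subseteq[d]$ of size at most $k$,*

$$F(S\mid L)\ \le\ \sum_{j\in S}F(j\mid L)\ \le\ 2F(S\mid L).$$

Thus every $F_M$ gives an instance in $\mathcal C$.

### 3.2 Main Theorem

The set $M$ fills at least $k-r$ bins. A feasible set that meets $M$ in at most $r$ elements has only random balls, so it fills at most $(1-q^k)k\approx(1-e^{-1})k$ bins on average. This gap gives the theorem.

**Theorem 1** (Sakaue [12], with $1/2$ in place of $1/2-o(1)$). *For every constant $\epsilon>0$, no algorithm that makes polynomially many queries achieves the factor $1-e^{-1}+\epsilon$ on $\mathcal C$.*

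The class considered in [12] contains $\mathcal C$, so the original statement follows. As there, exceeding $1-e^{-1}$ means exceeding it by a constant, since the greedy algorithm achieves $1-q^k>1-e^{-1}$ for each $k$.

**Discussion.** The proof is quantitative. For any $r<k$ and any algorithm that makes at most $Q$ queries, it gives a set $M$ with

$$\frac{\mathbb E[F_M(T)]}{F_M(M)}\le\frac{1-q^k+(Q+1)\eta}{1-r/k},\qquad\text{where}\quad \eta:=\binom{2k}{r+1}\Big(\frac kd\Big)^{r+1}. \tag{2}$$

If $Q\le d^c$ for a fixed positive integer $c$, then $d=k^3$ and $r=3c$ make the right-hand side $1-e^{-1}+O(1/k)$. Alternatively, fix a large integer $t$ and take $k=tr$ and $d=8^tk$. Then $\eta\le4^k8^{-k}=2^{-k}$, so for fixed $\epsilon$ the number of queries must be exponential in $d$ on these instances.

The jump of $F_M$ after size $2k$ is invisible to $\gamma_{k,k}$ and $\tilde\gamma_{k,k}$. It can also be avoided by capping the function at a constant, as is done in [8].

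**Proposition 1.** *Theorem 1 remains true if $\mathcal C$ is restricted to submodular functions.*

## 4 Conclusion

We proved the hardness of weakly modular maximization by counting balls in bins. The constant $1/2$ appears because the first ball in a bin expects fewer than one follower. Like the original theorem, our result concerns $\tilde\gamma_{k,k}$. It does not settle the question, raised in [12], of what can be achieved when the supermodularity ratio is bounded over sets of all sizes.

# Appendix

Section A proves Lemma 1, and Section B deduces Theorem 1. Section C proves the optional Proposition 1.

## A Ratios of the Hard Function

**Proof of Lemma 1.** Clearly $F(\emptyset)=0$. Adding an element to a set adds one ball, aimed or random, to its experiment. Since no value exceeds $k$, the function is monotone.

Now fix disjoint $L,S$ of size at most $k$, so that $|L\cup S|\le2k$. Run the experiment for $L$, and call the bins it leaves empty *free*. Extend it to the experiment for $L\cup S$ by placing $|S|$ *new* balls one at a time, **aimed balls first**. Call a new ball a *leader* if it is the first to land in some free bin. Let

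$$X:=\text{the number of new balls in free bins},\qquad Y:=\text{the number of leaders}.$$

We claim that

$$\mathbb E[Y]=F(S\mid L)\qquad\text{and}\qquad\mathbb E[X]=\sum_{j\in S}F(j\mid L). \tag{A1}$$

The first identity holds because $Y$ is the increase in the number of non-empty bins.

For the second, note that bins $1,\dots,a(L)$ are never free, and all other bins are free with the same probability $p$. A new aimed ball thus lands in a free bin with probability $p$, and a new random ball does so with probability $p':=(1-a(L)/k)\,p$. Likewise, $F(j\mid L)$ is $p$ or $p'$, according to the kind of ball that $j$ alone adds to $L$.

- If $a(L)=0$, then $p=p'$, and both sides equal $|S|\,p$.
- If $a(L)>0$, the elements that add aimed balls are exactly those of $S\cap M$, whether they are added alone or together. Both sides equal $|S\cap M|\,p+|S\setminus M|\,p'$.

This proves (A1).

The difference $X-Y$ counts the new balls that follow a leader into its bin. These followers are all random, because the aimed new balls come first and go to distinct bins. Given that the $i$-th new ball is a leader, each later random ball joins it with probability $1/k$, and there are fewer than $k$ later balls. Hence

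$$0\ \le\ \mathbb E[X-Y]\ \le\ \sum_{i=1}^{|S|}\Pr[\text{the $i$-th new ball is a leader}]\ =\ \mathbb E[Y].$$

So $\mathbb E[Y]\le\mathbb E[X]\le2\,\mathbb E[Y]$, and the lemma follows from (A1). $\square$

## B Hardness Result

**Proof of Theorem 1.** Let $1\le r<k\le d$, and suppose that the algorithm makes at most $Q$ queries on instances in $\mathcal C$ with these values of $d$ and $k$.

Let $F_0$ be the function of Section 3.1 with threshold $k$ in place of $r$, so that all balls are random. It does not depend on $M$, it gives an instance in $\mathcal C$ by Lemma 1, and $F_0(T)=k(1-q^{|T|})\le k(1-q^k)$ for every feasible $T$.

Call $S$ *revealing* if $|S|\le2k$ and $|S\cap M|>r$. Every other set satisfies $F_M(S)=F_0(S)$. Choose $M$ uniformly among the $k$-subsets of $[d]$. A fixed set of $r+1$ elements lies in $M$ with probability $\prod_{i=0}^{r}\frac{k-i}{d-i}\le(k/d)^{r+1}$. A fixed $S$ is therefore revealing with probability at most

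$$\eta=\binom{2k}{r+1}\Big(\frac kd\Big)^{r+1}\le\Big(\frac{2k^2}{d}\Big)^{r+1}.$$

Fix the random bits of the algorithm and run it on $F_0$. Its queries and its output form at most $Q+1$ sets, none of which depends on $M$. With probability at least $1-(Q+1)\eta$, none of them is revealing. In that event the run on $F_M$ receives the same answers, query by query, and returns the same set $T$, with $F_M(T)=F_0(T)\le k(1-q^k)$. Otherwise its output has value at most $k$.

Averaging over $M$ and the random bits shows that some fixed $M$ satisfies

$$\mathbb E[F_M(T)]\le k\big(1-q^k+(Q+1)\eta\big).$$

On the other hand, $M$ is feasible and $F_M(M)\ge a(M)=k-r$. This proves (2).

Finally, take $k=r^2$ and $d=4k^2$, and let $r\to\infty$. Then $\eta\le2^{-r-1}$ while $Q$ is polynomial in $r$, so $(Q+1)\eta\to0$. Also $r/k\to0$ and $q^k\to e^{-1}$. The right-hand side of (2) tends to $1-e^{-1}$, so it is eventually smaller than $1-e^{-1}+\epsilon$. Since $F_M$ gives an instance in $\mathcal C$ by Lemma 1, the theorem follows. $\square$

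## C Submodularity on the Whole Domain

**Proof of Proposition 1.** Let $k\ge2$ and $b(S):=|S|-a(S)$. For a set $S$ of any size, the expected number of non-empty bins is

$$G(S)=k-\big(k-a(S)\big)\,q^{b(S)}.$$

For $j\notin S$ we have

$$G(j\mid S)=\begin{cases}q^{b(S)}&\text{if }j\in M,\\ \big(1-a(S)/k\big)\,q^{b(S)}&\text{if }j\notin M.\end{cases}$$

Here we used that an element of $M$ adds a random ball only when $a(S)=0$. Both $a$ and $b$ are monotone, so these gains are non-negative and non-increasing in $S$.

Put $\tau:=k-q^{2k}$ and $\hat F_M:=\min\{G,\tau\}$. The gains of $\hat F_M$ are $\min\{G(j\mid S),\max\{\tau-G(S),0\}\}$, which are again non-negative and non-increasing in $S$. Thus $\hat F_M$ is monotone and submodular.

If $|S|\le2k$, then $k-a(S)\ge1$ and $b(S)\le2k$, so $G(S)\le\tau$ and $\hat F_M(S)=F_M(S)$. Hence Lemma 1 holds for $\hat F_M$.

If $|S|>4k^2$, then $b(S)\ge|S|-k\ge k^2+2k$, so $k-G(S)\le ke^{-k}q^{2k}\le q^{2k}$. Hence $\hat F_M(S)=\tau$, whatever $M$ and $r$ are.

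The argument of Section B now applies to $\hat F_M$ and the corresponding $\hat F_0$, with $4k^2$ in place of $2k$ in the definition of a revealing set. Taking $k=r^2$ and $d=8k^3$, a fixed set is revealing with probability at most $(4k^3/d)^{r+1}=2^{-r-1}$, and we conclude as before. $\square$
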